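\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{ass}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Sym}{Sym}

\title{Escaping Constrained and Degenerate Saddle Points\\ in Heterogeneous Federated Learning Admits No Communication Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
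Compressed gradient methods can escape strict saddle points in heterogeneous federated learning (FL). We ask whether the same is possible for saddle points that lie on the boundary of the feasible set or are degenerate. We answer by determining the communication complexity of both tasks up to a logarithmic factor. With $n$ heterogeneous clients in high dimension $d$, finding an $\epsilon$-optimal second-order stationary point under nonnegativity constraints takes $\tilde\Theta(nd^2\epsilon^{-3/2})$ bits, although the unconstrained cost is nearly linear in $d$. Without constraints, stationarity of any order $p\ge3$ takes $\tilde\Theta(nd^p\epsilon^{-(p+1)/p})$ bits. Stationarity is measured by the decrease available in the regularized Taylor model. The lower bounds hold for all randomized interactive protocols, with unlimited local computation and a free downlink. They are attained by letting every client upload its entire Hessian, or its entire $p$-th derivative, at every iteration. Thus, among optimality conditions beyond the first order, the unconstrained second-order condition is the only one for which compression helps in the worst case.
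\end{abstract}

\section{Introduction}

Training a large model on data held by many clients is often limited by the number of bits that the clients can upload. We study a server and $n$ clients who wish to solve
\begin{equation}\label{eq:main}
\min_{x\in\cX}\ f(x):=\frac1n\sum_{i=1}^nf_i(x),
\end{equation}
where the nonconvex function $f_i$ is known only to client $i$. The feasible set $\cX$ is either $\R^d$ or the nonnegative orthant $\R^d_+$.

\paragraph{Heterogeneous federated learning.} When local data differ, no single $f_i$ describes the landscape of $f$. A descent direction of $f$ may look unremarkable to every client, and then it can be discovered only by communicating.

\paragraph{Escaping saddle points with compression.} Avdiukhin and Yaroslavtsev \cite{AY} showed that compressed SGD reaches second-order stationary points. Chen, Li and Chi \cite{CLC} obtained such a guarantee for heterogeneous clients with their algorithm Power-EF. Although the guarantee concerns a $d\times d$ Hessian, the clients send only compressed vectors. The underlying reason is that negative curvature reveals itself under repeated multiplication by the Hessian.

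\paragraph{Motivation.} Two common kinds of saddle points are outside these results. The first lies on the boundary of a constraint set, as happens with nonnegative weights or factors. The second is degenerate and is visible only to higher derivatives, as happens in overparameterized models \cite{AG}. Regularized Taylor methods handle both \cite{CGT}, but they use $d^p$ numbers per client and iteration at order $p$. Computational hardness does not tell us whether this traffic is needed. For instance, the maximum cut of a distributed graph is hard to approximate, yet a sparsifier of nearly linear size determines it approximately. This leads to our question:
\begin{center}
\textit{Can heterogeneous clients escape constrained or degenerate saddle points\\ without uploading their entire derivatives?}
\end{center}

\subsection{Our contribution}

We show that in the worst case they cannot. To our knowledge, these are the first tight communication bounds for either task.
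\begin{itemize}
\item \textbf{Constrained saddle points:} second-order stationarity on $\R^d_+$ costs $\tilde\Theta(nd^2\epsilon^{-3/2})$ bits. Nonnegativity alone raises the dependence on $d$ from linear to quadratic.
\item \textbf{Degenerate saddle points:} stationarity of order $p\ge3$ on $\R^d$ costs $\tilde\Theta(nd^p\epsilon^{-(p+1)/p})$ bits.
\item \textbf{Arbitrary protocols:} the lower bounds assume nothing about compressors, error feedback, gradient spans or the number of rounds. For two clients they hold with local functions as smooth as the global one.
\item \textbf{Maximizing a sum of two forms:} along the way we show that approximately maximizing such a sum over unit vectors takes $\Omega(d^p)$ bits in degree $p\ge3$, and $\Omega(d^2)$ bits for quadratic forms over nonnegative vectors.
\end{itemize}
Table \ref{tab} compares the settings.

\begin{table}[h]
\centering
\caption{Uploaded bits per client in high dimension, for fixed smoothness constants and initial gap.}\label{tab}
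\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
\bf Result guarantee&\bf Feasible set&\bf Bits per client&\bf Source\\\hline
2nd-order&$\R^d$&$\tilde O(d)\cdot\mathrm{poly}(1/\epsilon)$&folklore (Proposition \ref{prop:folk})\\\hline\hline
2nd-order&$\R^d_+$&$\tilde\Theta(d^2\epsilon^{-3/2})$&Corollary \ref{coro}\\\hline
3rd-order&$\R^d$&$\tilde\Theta(d^3\epsilon^{-4/3})$&Corollary \ref{coro}\\\hline
$p$th-order, $p\ge3$&$\R^d$&$\tilde\Theta(d^p\epsilon^{-(p+1)/p})$&Corollary \ref{coro}\\\hline
\end{tabular}
\end{table}

\subsection{Related works}

\paragraph{Communication lower bounds.} Bounds in bits for convex optimization go back to Tsitsiklis and Luo \cite{TL}; see also \cite{KA}. Huang et al.\ \cite{HCYY} bound the rounds needed for first-order stationarity by a restricted class of compressed methods. Dagan, Kur and Shamir \cite{DKS} prove an $\Omega(d^2)$ bound for finding a null vector, on instances whose condition number grows with $d$. Closest to our tensor bound is the work of Dudeja and Hsu \cite{DH} on tensor PCA. They bound the total communication of many machines, each holding a sample whose noise is far larger in norm than the signal. Our bound needs only two parties, whose tensors have norms comparable to that of their sum.

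\paragraph{Constrained and higher-order stationarity.} Testing local optimality on the orthant is NP-hard \cite{MK}. Approximate notions, algorithms and further hardness results appear in \cite{MOJ,NLR,KPP}. Anandkumar and Ge \cite{AG} reach third-order stationary points in polynomial time, with a measure that loses powers of $d$. Conditional hardness of approximating tensor norms is studied in \cite{THZ}, and third-order federated estimators in \cite{Zhang}. Our stationarity measure is a regularized form of that of Cartis, Gould and Toint \cite{CGT}. The iteration count $\epsilon^{-(p+1)/p}$ is known to be optimal when full derivatives are free \cite{NP,BGMST,CDHS}. None of these results bounds communication from below.

\paragraph{Proof techniques.} We use direct sums of information cost \cite{BJKS,BBCR}, in the AND-of-OR pattern of \cite{JKS}. Deriving information bounds from discrepancy is due to \cite{BW}, transferring information cost between yes and no instances appears in \cite{GW}, and disjointness under product distributions goes back to \cite{BFS}. Splitting a likelihood ratio into low and high degrees follows \cite{KWB,DH}. Encoding discrete constraints by a quadratic form on the orthant is in the spirit of \cite{MK}, and chaining stages is in the spirit of \cite{CDHS}.

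\subsection{Notation}

We write $\nm\cdot$ for the Euclidean norm of a vector and the operator norm of a matrix or multilinear map, and $\nm\cdot_F$ for the Frobenius norm. A \emph{form} $Q$ is a homogeneous polynomial, and $\nm Q=\max_{\nm s=1}|Q(s)|$. Information is measured in bits, and $\log=\log_2$. The order $p\ge2$ is fixed, and implied constants may depend on it. A tilde hides logarithmic factors.

\section{Problem Formulation}

\subsection{Nonconvex finite-sum minimization}

The functions $f_i:\R^d\to\R$ in \eqref{eq:main} are $p$ times continuously differentiable.

\begin{ass}\label{ass:gap}
$f(0)-\inf_{\cX}f\le\Delta$.
\end{ass}
\begin{ass}\label{ass:smooth}
$\nm{\nabla^jf(x)}\le L$ for all $x$ and $2\le j\le p$, and $\nabla^pf$ is $\rho$-Lipschitz.
\end{ass}
\begin{ass}\label{ass:local}
$\nm{\nabla f_i(0)}\le G$, and $\nm{\nabla^jf_i(x)}\le G$ for all $i$, $x$ and $2\le j\le p$.
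\end{ass}

For $p=2$, Assumption \ref{ass:smooth} is the smoothness assumed in \cite{CLC}. Assumption \ref{ass:local} imposes no similarity between clients, and $G$ enters the upper bounds only through a logarithm. By Taylor's theorem,
\begin{equation}\label{eq:model}
f(x+h)-f(x)\le\Omega_x(h):=\sum_{j=1}^p\frac1{j!}\nabla^jf(x)[h]^j+\frac{\rho}{(p+1)!}\nm h^{p+1}.
\end{equation}
We call a step $h$ \emph{admissible} at $x$ if $\nm h\le1$ and $x+h\in\cX$. For an accuracy $\epsilon>0$ we put
\[
\delta:=\rho^{-1/p}\epsilon^{(p+1)/p},\qquad T:=\Delta/\delta=\Delta\rho^{1/p}\epsilon^{-(p+1)/p}.
\]

\subsection{Communication protocols}

Each client knows its function exactly. All participants know the parameters and share random coins. The server has no input. It may send any message for free, and it repeatedly selects a client to upload one bit. The \emph{cost} of a protocol is the largest total number of bits uploaded. At the end, the server outputs a point of $\cX$.

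\section{Proposed Construction}

\subsection{Full transmission}\label{sec:full}

Our benchmark is the regularized Taylor method \cite{NP,BGMST,CGT} with rounded derivatives. It starts from $x=0$ and repeats three steps.
\begin{enumerate}
\item Each client uploads $\nabla f_i(x),\dots,\nabla^pf_i(x)$, each to accuracy $\delta/8$ in operator norm.
\item The server averages them and minimizes the resulting estimate of $\Omega_x$ over admissible steps.
\item If the minimum is at least $-3\delta/4$, the server outputs $x$. Otherwise it takes the minimizing step.
\end{enumerate}

\subsection{The hard instances}

Two parties, Alice and Bob, suffice to describe the instances. They are built in four layers.
\begin{itemize}
\item {\bf Hide a correlation.} Each party holds about $d^{p-1}$ Gaussian vectors of length about $d$. One pair of vectors is correlated in a pattern given by a secret codeword. Testing one pair takes $\Omega(d)$ bits, and testing all of them takes $\Omega(d^p)$.
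\item {\bf Turn it into a maximizer.} The vectors are the fibers of two tensors. We add a public form of bounded norm that checks codewords, so that every near-maximizer of the sum reveals the secret.
\item {\bf Turn the maximizer into an escape direction.} The form becomes part of the Taylor expansion at a saddle point, and the only way out is along the secret.
\item {\bf Chain the saddles.} Escaping writes a short label of the secret into a register, which switches the same coordinates to a fresh saddle. A stationary point must contain the labels of $\Omega(T)$ saddles.
\end{itemize}

\subsection{Discussion}

\paragraph{Why the unconstrained second order is special.} The second layer uses either nonnegativity or a cubic term. An unconstrained quadratic form is maximized on a subspace, so it cannot check membership in a code.

\paragraph{Data heterogeneity.} Each party's tensor is pure noise on its own. The escape direction exists only in the relation between the two.

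\section{Performance Guarantees}

We now state the results; all proofs are in the appendix.

\begin{defi}\label{defi:stat}
A point $x\in\cX$ is an $\epsilon$-optimal $p$-th order stationary point if $\Omega_x(h)\ge-\delta$ for every admissible step $h$.
\end{defi}

For $p=2$ and $\cX=\R^d$, a point with $\nm{\nabla f(x)}\le\epsilon$ and $\nabla^2f(x)\succeq-\sqrt{\rho\epsilon}\,I$ is called an $\epsilon$-SOSP in \cite{CLC}. Every $(\epsilon/3)$-SOSP satisfies Definition \ref{defi:stat}, because $u+u^2/2-u^3/6<3^{3/2}$ for $u\ge0$.

\paragraph{Upper bounds.} The next two statements are standard, and we include them for comparison.

\begin{prop}[Full transmission]\label{prop:upper}
Under Assumptions \ref{ass:gap}--\ref{ass:local} and for $T\ge1$, the protocol of Section \ref{sec:full} outputs an $\epsilon$-optimal $p$-th order stationary point at cost $O(nd^pT\log(2+GT/\delta))$.
\end{prop}

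\begin{prop}[Unconstrained second order]\label{prop:folk}
Under the same assumptions with $p=2$, $\cX=\R^d$ and fixed $L,\rho,\Delta$, an $\epsilon$-SOSP can be found with probability $2/3$ at cost $nd\cdot\mathrm{poly}(1/\epsilon,\log(d+G))$.
\end{prop}

\paragraph{Lower bound.} Our main result shows that full transmission is optimal in the other cases.

\begin{theorem}[No compression]\label{thm:main}
Let $p=2$ and $\cX=\R^d_+$, or let $p\ge3$ and $\cX=\R^d$. There are constants $c,C>0$, depending only on $p$, with the following property. Let $n\ge2$ and $L,\rho,\Delta>0$, let $\epsilon\le\epsilon_0(p,L,\rho,\Delta)$, and let $d/\log d\ge T$. Suppose that a protocol outputs an $\epsilon$-optimal $p$-th order stationary point with probability at least $2/3$ on every instance satisfying Assumptions \ref{ass:gap}--\ref{ass:local}. Then its cost is at least
\[
\text{(a)}\quad c\,d^pT\quad\text{if }G\ge L,\qquad\qquad\text{(b)}\quad c\,nd^pT\quad\text{if }G\ge(nd)^CL.
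\]
\end{theorem}

\begin{coro}[Communication complexity]\label{coro}
In the setting of Theorem \ref{thm:main}, suppose that $n=2$ and $G=L$, or that $G=(nd)^CL$. Then the optimal cost is $\tilde\Theta\big(nd^p\Delta\rho^{1/p}\epsilon^{-(p+1)/p}\big)$.
\end{coro}

In particular, a method that uploads $\mu d$ numbers of logarithmic length per client and round needs $\tilde\Omega(d^{p-1}T/\mu)$ rounds.

\paragraph{Scope.} Apart from ordinary first- and second-order conditions, the proof uses Definition \ref{defi:stat} only to exclude neighborhoods of true saddle points, from which $f$ decreases along a feasible ray or parabola. For even $p$, the proof still works if $\rho$ in \eqref{eq:model} is replaced by any larger constant multiple. For odd $p$, it allows only a multiple close to one. We make no claim about constrained notions that test curvature only on the active face or orthogonally to the gradient (see \cite{KPP}), since these can accept points at or next to such a saddle.

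\section{Conclusion}

We determined the communication needed to escape constrained and degenerate saddle points, jointly in the number of clients, the dimension and the accuracy. Uploading every derivative at every iteration is optimal up to a logarithm. It remains open whether the bound for odd $p$ survives an arbitrary constant in the regularizer, and what happens when $T$ is much larger than $d$.

\appendix

\section{Technical Preparation}

Throughout, $\ell$ is a sufficiently large integer and
\[
\cG:=\mathcal N(0,I_\ell/\ell),\qquad M:=\ell^{2p+4},\qquad\varpi:=\ell^{-p-3}.
\]
The positive constants $c,C$ may depend on $p$ and on constants already fixed. They never depend on $\ell$, on the number of stages, or on constants chosen later.

The norm of a symmetric multilinear form is attained on the diagonal (Banach's theorem; see \cite[(1.1)]{CGT}), so derivative bounds can be checked along lines. The $p$-th derivative of $\nm x^{p+1}$ is $(p+1)!$-Lipschitz \cite{RN}. We use standard concentration inequalities and nets from \cite{Ver}. In particular, $\chi^2$ concentration and a union bound over a net give the following.

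\begin{prop}\label{prop:gauss}
Let $r\le p$ and $k\le\ell$, and consider an $r$-linear map $(\R^k)^r\to\R^\ell$ with independent $\mathcal N(0,1/\ell)$ entries. Its norm is at most $C$ with probability $1-e^{-\ell}$. Given $\eta>0$, if $k/\ell$ is small enough in terms of $\eta$, then with probability $1-e^{-c\eta^2\ell}$ it preserves all inner products between unit rank-one tensors up to an error $\eta$.
\end{prop}

For an $\ell\times\ell$ matrix $A$, let $\Sym^tA$ be the restriction of $A^{\otimes t}$ to symmetric tensors. This operation respects products and transposes.

\begin{prop}[Hermite expansion; {\cite[Chapter 4]{Janson}}]\label{prop:hermite}
There is a linear isometry $\varphi\mapsto(\varphi_t)_{t\ge0}$ from $L^2(\cG)$ onto the direct sum of the spaces of symmetric $t$-tensors, with $\varphi_0=\EE\varphi$, that has the following property. If $x,y\sim\cG$ are jointly Gaussian and $\EE xy^\top=A/\ell$, then $\EE[\varphi(x)\varphi'(y)]=\sum_t\ip{\varphi_t,(\Sym^tA)\varphi'_t}$.
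\end{prop}

The next two definitions describe the communication problem behind our instances.

\begin{defi}[Masked family]\label{defi:mask}
Couplings $\nu_1,\dots,\nu_M$ of $\cG$ with itself are \emph{$D$-masked} if each has mutual information at most $\ell$, and there are functions $e_m(x,y)$ with $\frac1M\sum_m\EE_{\cG\otimes\cG}|e_m|\le0.01$ such that
\[
\EE_{\nu_m}[\varphi(x)\varphi'(y)]\ge\EE_{\cG\otimes\cG}[(1+e_m(x,y))\varphi(x)\varphi'(y)]-2^{-D}
\]
for all measurable $\varphi,\varphi':\R^\ell\to[0,1]$.
\end{defi}

\begin{defi}[Label search]\label{defi:search}
Alice holds $U=(X,\alpha)$ and Bob holds $V=(Y,\alpha')$, where $X,Y\in(\R^\ell)^N$ and $\alpha,\alpha'\in\{0,1\}^M$. Under $P_0$, the vectors have law $\cG$, the bits have mean $\varpi$, and all are independent. The law $P_{jm}$ is the same, except that $(X_j,Y_j)\sim\nu_m$ and $\alpha_m=\alpha'_m=1$. The law $P_1$ is the mixture of the $P_{jm}$ over uniform $j\in[N]$ and $m\in[M]$. The task is to find the \emph{label} $m$ under $P_1$.
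\end{defi}

\section{Proof of the Upper Bounds}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
The estimate of $\Omega_x$ has error at most $(e-1)\delta/8\le\delta/4$ on admissible steps. Hence the output is stationary, and by \eqref{eq:model} each step decreases $f$ by at least $\delta/2$. There are at most $2T$ steps, so $\nm x\le2T$ and every uploaded tensor has norm at most $G(2T+1)$. By the volume bound, the ball of this radius in a normed space of dimension at most $d^p$ has a $\delta/8$-net of size at most $(1+16G(2T+1)/\delta)^{d^p}$. The clients upload indices into such nets.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:folk}]
Let $\gamma=\sqrt{\rho\epsilon}$, and upload gradients to accuracy $c\epsilon$. If the estimated gradient has norm above $\epsilon/2$, a gradient step decreases $f$ by $\Omega(\epsilon^2/L)$. Otherwise multiply a Gaussian vector $k=O(\gamma^{-1}\log(d/\epsilon))$ times by $I-\nabla^2f(x)/L$, whose eigenvalues lie in $[0,2]$. If $\lambda_{\min}(\nabla^2f(x))<-\gamma$, then with probability $1-c\epsilon^2$ the result has norm at least one and curvature at most $-3\gamma/4$. Rounding errors grow by a factor of at most $2^k$, so $O(k+\log((d+G)/\epsilon))$ bits per coordinate and product preserve this up to an error $c\gamma$. If the estimated curvature is below $-\gamma/2$, a step of length $\gamma/(2\rho)$, signed against the estimated gradient, decreases $f$ by $\Omega(\gamma^3/\rho^2)$. Otherwise we stop. There are $O(\epsilon^{-2})$ steps in all.
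\end{proof}

\section{Proof of the Lower Bound}

We first show that $S$ independent label searches cost $\Omega(S\ell^p)$ bits (Proposition \ref{prop:sum}). We then encode a label in the maximizers of a form (Proposition \ref{prop:forms}) and in the escape direction of a saddle (Lemma \ref{lem:saddle}). Finally, we build one objective whose stationary points contain all $S$ labels (Proposition \ref{prop:chain}).

\subsection{The cost of label search}

Transcripts include the public coins.

\begin{lem}\label{lem:or}
Suppose that the couplings are $D$-masked, and that the transcript $\Pi$ of a two-party protocol satisfies $I(\Pi;U,V)\le I_0$ under $P_0$. Then the total variation distance between the laws of $\Pi$ under $P_0$ and $P_1$ is at most
\[
0.01+2^{-D/3}+\frac{6(I_0/N+1)}D+2\sqrt{\frac{I_0}{M\varpi}}.
\]
\end{lem}
\begin{proof}
The bound is concave in $I_0$, so we may fix the public coins. The probability of a transcript $\pi$ given the inputs is a function of $U$ times a function of $V$. For $P_0(\pi)>0$, write it as $P_0(\pi)\varphi(U)\varphi'(V)$, where both functions have mean one under $P_0$. Put
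\[
\varphi_j(x)=\EE_{P_0}[\varphi\mid X_j=x],\quad\varphi_{jm}(x)=\EE_{P_0}[\varphi\mid X_j=x,\alpha_m=1],\quad\bar\varphi=\min\{\varphi_j,\varphi_{jm},2^{D/3}\},
\]
and define the primed functions in the same way. Then $P_{jm}(\pi)/P_0(\pi)=\EE_{\nu_m}[\varphi_{jm}\varphi'_{jm}]\ge\EE_{\nu_m}[\bar\varphi\bar\varphi']$. By Definition \ref{defi:mask},
\begin{equation}\label{eq:or}
\Big(1-\frac{P_{jm}(\pi)}{P_0(\pi)}\Big)_+\le(1-\EE_\cG\bar\varphi)+(1-\EE_\cG\bar\varphi')+\EE_{\cG\otimes\cG}\big[|e_m|\varphi_j\varphi'_j\big]+2^{-D/3}.
\end{equation}
The distance is at most the average of \eqref{eq:or} over $j$, $m$ and $\pi\sim P_0$. The average of $\varphi_j(x)\varphi'_j(y)$ over $\pi$ is at most one, so the third term contributes at most $0.01$. Since $u\log u\ge-1$,
\[
1-\EE_\cG\bar\varphi\le\frac3D\big(\EE_\cG[\varphi_j\log\varphi_j]+1\big)+\EE_\cG(\varphi_j-\varphi_{jm})_+.
\]
The average of $\EE_\cG[\varphi_j\log\varphi_j]$ over $\pi$ is $I(\Pi;X_j)$, and these sum over $j$ to at most $I_0$ by independence. The average of the last term over $\pi$ is the total variation distance between the law of $(\Pi,X_j)$ under $P_0$ and its law given $\alpha_m=1$. By Pinsker's inequality this is at most $\sqrt{I(\Pi,X_j;\alpha_m)/\varpi}$. Independence gives $\sum_mI(\Pi,X_j;\alpha_m)\le I(\Pi;\alpha\mid X_j)\le I_0$. Averaging over $j,m$ and treating Bob in the same way completes the proof.
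\end{proof}

The direct sum will control information under $P_1$, whereas Lemma \ref{lem:or} needs it under $P_0$. The next lemma bridges the two.

\begin{lem}\label{lem:abort}
Suppose that a protocol sends at most $K$ bits and has $I(\Pi;U,V)\le I_1$ under $P_1$. It can be given an abort rule that triggers with probability at most $0.01$ under $P_1$, and after which the information is at most $200(I_1+2)+\log(K+1)$ under every input law.
\end{lem}
\begin{proof}
Given the public coins, let $r(\pi)$ be the probability of a prefix $\pi$ under $P_1$. Let $a_\pi(U)$ be the product, over Alice's bits in $\pi$, of the probability of the bit given $U$ and the past divided by its probability under $P_1$ given the past. Define $a'_\pi(V)$ likewise. The probability of reaching $\pi$ on input $(U,V)$ is $r(\pi)a_\pi(U)a'_\pi(V)$. Let $J=100(I_1+2)$. A party aborts instead of sending a bit that would take its product above $2^J$.

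Along the original execution, $1/a$ is a supermartingale and $\log a$ is a submartingale. In particular $\EE(\log a_\Pi)_-\le\EE[1/a_\Pi]\le1$. Moreover $\EE\log a_\Pi+\EE\log a'_\Pi\le I_1$ under $P_1$. By Doob's inequality, an abort has probability at most $(I_1+2)/J=0.01$.

On every input, the new protocol ends at $\pi$ with probability at most $4^Jr(\pi)$. The sum of $r(\pi)$ over all prefixes is at most $K+1$. Comparing with the reference measure $r/(K+1)$ bounds the information by $2J+\log(K+1)$.
\end{proof}

\begin{prop}\label{prop:sum}
Suppose that the couplings are $D$-masked, with $D\ge c\ell$ and $c\ell^{p-1}\le N\le\ell^{p-1}$, and let $S\le\ell$. A protocol whose transcript determines the labels of $S$ independent instances from $P_1$ with probability at least $0.6$ sends $\Omega(S\ell^p)$ bits.
\end{prop}
\begin{proof}
Let the protocol send $K\le S\ell^p$ bits, and fix its coins. Denote the instances by $(U^t,V^t)$, and let $R_t=(U^{<t},V^{>t})$. Independence of the instances and the chain rule give
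\[
\sum_tI(\Pi;U^t\mid V^t,R_t)\le\sum_tI(\Pi;U^t\mid U^{<t},V^1,\dots,V^S)\le K,
\]
and symmetrically $\sum_tI(\Pi;V^t\mid U^t,R_t)\le K$. Choose $t$ for which the two terms add up to at most $2K/S$. Since $I(\Pi;U^t\mid R_t)\le I(U^t;V^t)+I(\Pi;U^t\mid V^t,R_t)$ and $I(U^t;V^t)\le\log(NM)+\ell$, we get
\[
I(\Pi;U^t,V^t\mid R_t)\le2K/S+2\ell.
\]
To solve one instance, the parties place it in position $t$, sample $R_t$ publicly, and privately sample $U^{>t}$ and $V^{<t}$ given $R_t$. Apply Lemma \ref{lem:abort} to this protocol. If it outputs $\hat m$, the parties exchange $\alpha_{\hat m}$ and $\alpha'_{\hat m}$ and accept when both equal one. They accept with probability at least $0.59$ under $P_1$, and at most $M\varpi^2=\ell^{-2}$ under $P_0$. The information under $P_0$ is $O(K/S+\ell)$. Since $M\varpi=\ell^{p+1}$ and $p\ge2$, Lemma \ref{lem:or} forces $K/S=\Omega(ND)$.
\end{proof}

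\subsection{Forms with hidden maximizers}

Call a vector \emph{feasible} if it is nonnegative when $p=2$; when $p\ge3$, every vector is feasible.

\begin{prop}\label{prop:forms}
There exist
\begin{itemize}
\item $D$-masked couplings with $D\ge c\ell$, and an integer $N$ with $c\ell^{p-1}\le N\le\ell^{p-1}$;
\item an affine map $(X,Y)\mapsto Q_{X,Y}$ into the forms of degree $p$ in $O(\ell)$ variables;
\item a linear map $\Lambda$ with $\nm\Lambda\le C$, and disjoint finite sets $\cC_1,\dots,\cC_M$, symmetric under negation if $p\ge3$, whose union has all pairwise distances at least one,
\end{itemize}
such that under each $P_{jm}$, with probability $1-e^{-c\ell}$, the form $Q=Q_{X,Y}$ satisfies the following for a constant $c_0>0$:
\begin{enumerate}
\item[(i)] $\nm{Q_{X,0}},\nm{Q_{0,Y}},\nm{Q_{0,0}}\le C$;
\item[(ii)] $Q(s)\ge1+c_0$ for some feasible unit vector $s$;
\item[(iii)] every feasible unit vector with $Q(s)\ge1-c_0$ has $\dist(\Lambda s,\cC_m)\le1/10$.
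\end{enumerate}
\end{prop}

With Proposition \ref{prop:sum} for $S=1$, this already shows that finding a $(1-c_0)$-approximate maximizer of a sum of two forms takes $\Omega(\ell^p)$ bits.

In both proofs below, $\eta$ is a small constant, $\kappa$ is a constant that is small in terms of $\eta$, and $k=\lfloor\kappa\ell\rfloor$.

\begin{proof}[Proof for $p=2$]
Let $N=k$, so that $X$ and $Y$ are $\ell\times k$ matrices.

\textbf{Step 1: The code.} For each $i\in[\ell]$ draw $i_1,i_2,i_3$ independently and uniformly from $[k]$. For $z\in\{\pm1\}^k$ define the codeword $v(z)\in\{\pm1\}^\ell$ by $v_i(z)=z_{i_1}z_{i_2}z_{i_3}$. Let each $\cZ_m$ consist of $\lceil e^{k/40}\rceil$ independent uniform sign vectors, and let $\cC_m=\{v(z)/\sqrt\ell:z\in\cZ_m\}$.

Two independent sign vectors have correlation in $[-1/2,1/2]$ except with probability $2e^{-k/8}$. In that case the products $v_i(z)v_i(z')$ are independent with mean at most $1/8$, and their average exceeds $1/2$ with probability at most $e^{-9\ell/128}$. A union bound gives the required distances with probability $1-o(1)$.

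For $I\subseteq[\ell]$ let $v_I=\prod_{i\in I}v_i$. This character of $z$ is constant only if the $3|I|$ indices can be matched in equal pairs, which has probability at most $(3|I|/k)^{3|I|/2}$. For $D=\lfloor c\ell\rfloor$ with $c$ small in terms of $\kappa$,
\[
\sum_{r=1}^D(e\ell/r)^r(3r/k)^{3r/2}\le1/2 .
\]
So with probability at least $1/2$, no $v_I$ with $0<|I|\le D$ is constant. By Hoeffding's inequality and a union bound over the $2^k$ characters, with probability $1-o(1)$ every nonconstant character has average at most $|\cZ_m|^{-1/3}\le2^{-D}$ in absolute value on every $\cZ_m$. Fix an outcome with all these properties.

\textbf{Step 2: The couplings.} To sample $\nu_m$, draw $z^*$ uniformly from $\cZ_m$. Then draw $(x,y)$ with density $\prod_i(1+\frac12v_i(z^*)\sgn(x_iy_i))$ relative to $\cG\otimes\cG$. Both marginals are $\cG$. The dependence is only through the signs, so the mutual information is at most $\ell$. With $\hat\varphi(I)=\EE_\cG[\varphi(x)\prod_{i\in I}\sgn x_i]$,
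\[
\EE_{\nu_m}[\varphi\varphi']=\sum_I2^{-|I|}\,\EE_{z^*}[v_I(z^*)]\,\hat\varphi(I)\hat\varphi'(I).
\]
Every nonempty $I$ has a coefficient of size at most $2^{-D}$. By the Cauchy--Schwarz and Bessel inequalities, the couplings are $D$-masked with $e_m=0$.

\textbf{Step 3: The signal.} For a unit vector $a\in\R^k_+$ let
\[
h(a,z)=\ell^{-1/2}\sum_i|(Xa)_i+v_i(z)(Ya)_i|.
\]
Under $P_{jm}$ and given $z^*$, the summands are independent and sub-Gaussian, and
\[
\EE h(a,z)=\frac2{\sqrt\pi}+g(a_j)\frac{\ip{v(z),v(z^*)}}\ell,\qquad g(u)=\frac12\EE\Big[\sgn(\xi\xi')\,\big|u(\xi+\xi')+\sqrt{2-2u^2}\,\xi''\big|\Big],
\]
where $\xi,\xi',\xi''$ are independent standard normals. Conditioning on $|\xi|$ and $|\xi'|$ shows that $g\ge0$ and $g(1)>0$. Put $h^*=2/\sqrt\pi+\max_{[0,1]}g$. With probability $1-e^{-c\ell}$ we have $\nm X,\nm Y\le C$ and $|h-\EE h|\le\eta$ for all $(a,z)$. Indeed, a deviation of $\eta/2$ at a fixed pair has probability $e^{-c\eta^2\ell}$, and a net has $(C/\eta)^k$ points. On this event, (i) will hold for the form below, and
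\begin{equation}\label{eq:signal2}
|\max h-h^*|\le\eta,\qquad h(a,z)\le h^*+\eta-c\nm{v(z)-v(z^*)}^2/\ell,
\end{equation}
where the last constant $c$ is absolute.

\textbf{Step 4: Checking codewords.} Introduce variables $t\ge0$ and $\omega_{i\sigma}\ge0$, where $i\in[\ell]$ and $\sigma$ ranges over the $16$ elements of $\{\pm1\}^5$ with product one. Define $(L_r\omega)_i=\sum_\sigma\sigma_r\omega_{i\sigma}$ for $1\le r\le5$, and $(L_0\omega)_i=\sum_\sigma\sigma_4\sigma_5\omega_{i\sigma}$. Call $\omega$ \emph{valid for $z$} if each row $i$ has a single nonzero entry, equal to $\ell^{-1/2}$, at some $\sigma$ with $\sigma_r=z_{i_r}$ for $r\le3$. Then $\nm\omega=1$ and $L_0\omega=v(z)/\sqrt\ell$. Let $\mathcal V$ be the subspace $\{(\zeta_{i_r})_{r\le3,\,i\le\ell}:\zeta\in\R^k\}$, and set
\[
\mathrm{Pen}(t,\omega)=\sum_i\Big[\Big(\sum_\sigma\omega_{i\sigma}-\frac t{\sqrt\ell}\Big)^2+\sum_{\sigma\ne\sigma'}\omega_{i\sigma}\omega_{i\sigma'}\Big]+\dist^2\big((L_1\omega,L_2\omega,L_3\omega),\mathcal V\big).
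\]
This quadratic form has bounded norm and vanishes at $(t,t\bar\omega)$ for valid $\bar\omega$. Conversely, for all $t,\omega\ge0$ there is a valid $\bar\omega$ with
\begin{equation}\label{eq:round}
\nm{\omega-t\bar\omega}^2\le C\,\mathrm{Pen}(t,\omega).
\end{equation}
To see this, let $u$ be the largest entry of a row and $u'$ the sum of the others. Then $u'^2\le15uu'$, and $uu'$ is part of the penalty. So $\omega$ is within $C\sqrt{\mathrm{Pen}}$ of an array $\omega'$ with a single entry $t/\sqrt\ell$ in each row. Consequently $(L_r\omega')_{r\le3}$ is within $C\sqrt{\mathrm{Pen}}$ of some $(\zeta_{i_r})\in\mathcal V$. Let $z=\sgn\zeta$. Each row of $\omega'$ that disagrees with $z$ contributes at least $t^2/\ell$ to this squared distance, and can be corrected at squared cost $2t^2/\ell$. This proves \eqref{eq:round}.

\textbf{Step 5: The form.} For $s=(t,\omega,a)\ge0$ put
\[
Q'(s)=2\sqrt2\,\big(\ip{L_4\omega,Xa}+\ip{L_5\omega,Ya}\big)-\eta^{-2}\,\mathrm{Pen}(t,\omega),\qquad\Lambda s=2L_0\omega.
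\]
For unit $a$, the maximum of the bracket over the $\omega$ valid for $z$ is $h(a,z)$. Taking $t=1/2$, $\omega=\bar\omega/2$ and $\nm a=1/\sqrt2$ therefore gives a unit vector with $Q'\ge h^*-\eta$.

Now suppose that $\nm s=1$ and $Q'(s)\ge h^*-3\eta$. Then $\mathrm{Pen}\le C\eta^2$. By \eqref{eq:round}, $\nm{\omega-t\bar\omega}\le C\eta$ for some $\bar\omega$ valid for some $z$. It follows that
\[
|2t^2+\nm a^2-1|\le C\eta,\qquad2\sqrt2\,t\nm a\,h(a/\nm a,z)\ge h^*-C\eta.
\]
Since $2\sqrt2\,t\nm a=2t^2+\nm a^2-(\sqrt2t-\nm a)^2$, these inequalities and \eqref{eq:signal2} give $|t-1/2|\le C\sqrt\eta$ and $\nm{v(z)-v(z^*)}\le C\sqrt{\eta\ell}$. Hence $\nm{\Lambda s-v(z^*)/\sqrt\ell}\le C\sqrt\eta\le1/10$. The form $Q=Q'/(h^*-2\eta)$ satisfies (i)--(iii).
\end{proof}

For $p\ge3$ we need a moment bound. Let $B$ and $B'$ be independent $\ell\times\ell\times\ell$ tensors with independent $\mathcal N(0,1/\ell)$ entries. Let $B_v$ and $B'_v$ be the matrices obtained by contracting the last index with $v$.

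\begin{lem}\label{lem:moment}
For unit vectors $v,v'$ with $q=\ip{v,v'}$, and for $1\le t\le\ell$,
\[
\EE\big\langle\Sym^t(B_v^\top B'_v),\Sym^t(B_{v'}^\top B'_{v'})\big\rangle\le C^t\Big(1+\sum_{r=1}^t(\ell/r)^rq^{2r}\Big).
\]
\end{lem}
\begin{proof}
By cyclicity of the trace and independence, the left side equals $\nm\Gamma_F^2$, where $\Gamma=\EE\Sym^t(B_{v'}B_v^\top)$. Write $B_{v'}=qB_v+\sqrt{1-q^2}\,Z$, with $Z$ an independent copy of $B_v$. If $\mathsf P$ projects onto symmetric tensors, then
\[
\EE_Z\Sym^tB_{v'}=\sum_{r=0}^t\binom trq^r(1-q^2)^{(t-r)/2}\,\mathsf P\big(\Sym^rB_v\otimes\EE\Sym^{t-r}Z\big)\mathsf P.
\]
The operator $\EE\Sym^iZ$ has rank at most one. Indeed, powers span the symmetric tensors, and $\ip{x^{\otimes i},(\EE\Sym^iZ)y^{\otimes i}}=\EE(x^\top Zy)^i$ is a multiple of $\nm x^i\nm y^i$. So the $r$-th term has rank at most $n_r=\binom{\ell+r-1}r$, and $n_r\le(2e\ell/r)^r$ for $r\ge1$. The Frobenius norm is at most the operator norm times the square root of the rank. Since $\EE\nm Z^i\le C^i$ for $i\le2\ell$, multiplying by $\Sym^tB_v^\top$ and averaging gives $\nm\Gamma_F\le C^t\max_{r\le t}|q|^r\sqrt{n_r}$.
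\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:forms} for $p\ge3$]
Let $N=k^{p-1}$, and view $X$ and $Y$ as $(p-1)$-linear maps from $\R^k$ to $\R^\ell$. A small constant $\beta$ is chosen before $\eta$ and $\kappa$.

\textbf{Step 1: The code.} Let $\mathcal A$ be a further $(p-1)$-linear map as in Proposition \ref{prop:gauss}. For a unit vector $z\in\R^k$ write $\mathcal A(z)=\mathcal A(z,\dots,z)$, and put
\[
v(z)=\mathcal A(z)/\nm{\mathcal A(z)},\qquad\Sigma_z=B_{v(z)}^\top B'_{v(z)}.
\]
Let each $\cZ_m$ consist of $\lceil e^{k/40}\rceil$ independent uniform unit vectors, and let $\cC_m=\cZ_m\cup(-\cZ_m)$. Two such vectors have $|\ip{z,z'}|>1/2$ with probability at most $2e^{-k/8}$, so the distance condition holds with probability $1-o(1)$. Also with probability $1-o(1)$, the tensors $\mathcal A,B,B'$ have norm at most $C$, and for all unit $z,z',v$,
\begin{equation}\label{eq:public}
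\nm{\mathcal A(z)},\ \ell^{-1}\nm{B_v}_F^2,\ \ell^{-1}\nm{B'_v}_F^2\in[1-\eta,1+\eta],\qquad\big|\ell^{-1}\ip{\Sigma_z,\Sigma_{z'}}-\ip{z,z'}^{2p-2}\big|\le C\eta.
\end{equation}
To see this, fix unit $v,v'$. The quantity $\ell^{-1}\ip{B_v,B_{v'}}$ has mean $\ip{v,v'}$. Given $B$ of bounded norm, the quantity $\ell^{-1}\ip{B_v^\top B'_v,B_{v'}^\top B'_{v'}}$ has mean $\ip{v,v'}\ell^{-1}\ip{B_v,B_{v'}}$. Each is a quadratic form of operator norm $O(\ell^{-2})$ in $O(\ell^2)$ standard normals. By the Hanson--Wright inequality, each deviates by $\eta/2$ with probability $e^{-c\eta^2\ell^2}$, which allows a union bound over a net of pairs $v,v'$. Proposition \ref{prop:gauss} for $\mathcal A$ then gives \eqref{eq:public}.

\textbf{Step 2: The couplings.} Take $\beta$ so small that $\nm{\beta\Sigma_z}\le1/2$ on the above event. To sample $\nu_m$, draw $z^*$ uniformly from $\cZ_m$. Then draw jointly Gaussian $x,y\sim\cG$ with $\EE xy^\top=\beta\Sigma_{z^*}/\ell$. The mutual information is at most $\log|\cZ_m|+\frac\ell2\log\frac43\le\ell$.

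Let $D=\lfloor k^2/\ell\rfloor$, and expand $\EE_{\nu_m}[\varphi\varphi']$ by Proposition \ref{prop:hermite}. The term $t=0$ is $\EE_\cG\varphi\,\EE_\cG\varphi'$, and the terms $t>D$ contribute at most $2^{-D}$ in absolute value. The remaining terms equal $\EE_{\cG\otimes\cG}[e_m\varphi\varphi']$ for a polynomial $e_m$ with
\begin{equation}\label{eq:low}
\nm{e_m}_{L^2}^2=\sum_{t=1}^D\beta^{2t}\,\EE_{z,z'\in\cZ_m}\ip{\Sym^t\Sigma_z,\Sym^t\Sigma_{z'}}.
\end{equation}
The right side is nonnegative for every outcome of Step 1, and we bound its unconditional mean.

The samples $z,z'$ coincide with probability at most $e^{-k/40}$. For small $\kappa$, this is at most $(r/\ell)^r$ for all $1\le r\le D$. Otherwise they are independent and uniform. Given $z$ and $z'$, the vectors $\mathcal A(z),\mathcal A(z')\sim\cG$ have correlation $\ip{z,z'}^{p-1}$. Except with probability $e^{-c\ell}$ both have norm in $[1/2,2]$. In that case $q=\ip{v(z),v(z')}$ satisfies $|q|\le4\ip{z,z'}^2+2|\xi|/\sqrt\ell$ for a standard normal $\xi$. For $r\le D$ we have $\EE\ip{z,z'}^{4r}\le(2r/k)^{2r}\le(4r/\ell)^r$ and $e^{-c\ell}\le(Cr/\ell)^r$. Therefore
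\[
\EE q^{2r}\le(Cr/\ell)^r\qquad(1\le r\le D),
\]
with $C$ independent of $\eta$ and $\kappa$. By Lemma \ref{lem:moment}, the mean of \eqref{eq:low} is at most $\sum_{t\ge1}(C\beta^2)^t$. For small $\beta$, Markov's inequality gives $\frac1M\sum_m\nm{e_m}_{L^2}\le0.01$ with probability at least $1/2$. Fix an outcome for which this and Step 1 hold. The couplings are then $D$-masked.

\textbf{Step 3: The signal.} For a tuple $a=(a_1,\dots,a_{p-1})$ of unit vectors in $\R^k$, let
\[
h(a,z)=\nm{B_{v(z)}X(a)+B'_{v(z)}Y(a)},
\]
and let $a_{[j]}$ be the $j$-th entry of $a_1\otimes\dots\otimes a_{p-1}$. Under $P_{jm}$ and given $z^*$, the vectors $X(a),Y(a)\sim\cG$ are jointly Gaussian with cross-covariance $a_{[j]}^2\beta\Sigma_{z^*}/\ell$. Thus \eqref{eq:public} determines $\EE h^2$ up to $C\eta$. Moreover, $h(a,z)$ is an $O(\ell^{-1/2})$-Lipschitz function of standard normals. The tensors $X$ and $Y$ each have independent entries, so Proposition \ref{prop:gauss} applies to them. Gaussian concentration and a net of $(C/\eta)^{pk}$ points show that, with probability $1-e^{-c\ell}$, we have $\nm X,\nm Y\le C$ and, for all $a$ and $z$,
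\[
\nm{X(a)},\nm{Y(a)}\in[1-\eta,1+\eta],\qquad\big|h(a,z)^2-2-2\beta a_{[j]}^2\ip{z,z^*}^{2p-2}\big|\le C\eta.
\]
Put $h^*=\sqrt{2+2\beta}$. Then $\max h\ge h^*-C\eta$. There is also $\gamma>0$, depending only on $\beta$, such that $h(a,z)\le h^*-\gamma+C\eta$ whenever $\dist(z,\{\pm z^*\})\ge1/20$.

\textbf{Step 4: Checking codewords.} Add variables $x,y,v,u\in\R^\ell$ and $t\in\R$, and consider the form of degree $p$
\[
\Psi=\eta^{-1/2}\big(\ip{x,X(a)}+\ip{y,Y(a)}+\ip{v,\mathcal A(z)}\big)+t^{p-3}\ip{u,B_vx+B'_vy}.
\]
Suppose that each of the $p+5$ blocks $a_1,\dots,a_{p-1},z,x,y,v,u,t$ has norm one. Let $\zeta$ be the distance from $(x,y,v)$ to $(X(a),Y(a),\mathcal A(z))$. The bracket is at most $3+C\eta-\zeta^2/2$, and the last term is at most $h(a,z)+C(\zeta+\eta)$. Maximizing over $\zeta$ gives $\Psi\le3\eta^{-1/2}+h(a,z)+C\sqrt\eta$. This is attained up to $C\sqrt\eta$ by normalizing the three vectors and choosing the best $u$. Let $\Psi^*=3\eta^{-1/2}+h^*$ and fix $\eta$ small. On unit blocks,
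\begin{equation}\label{eq:psi}
\max\Psi\ge\Psi^*-0.1\gamma,\qquad\Psi\le\Psi^*-0.9\gamma\quad\text{if }\dist(z,\{\pm z^*\})\ge1/20.
\end{equation}

\textbf{Step 5: The form.} It remains to force the blocks to have equal norms. Denote them by $s_1,\dots,s_{p+5}$, padded to length $\ell$. For any constant $\eta'>0$, Proposition \ref{prop:gauss} gives a bilinear map $J:\R^\ell\times\R^\ell\to\R^{O(\ell)}$ with $|\nm{J(x,y)}-1|\le\eta'$ for all unit $x,y$. Add a scalar $t_0$ and vectors $g=(g_{ii'})_{i<i'}$, and let $s$ collect all variables. Put $r_*=\sqrt{2/(p(p+5))}$ and
\[
Q'(s)=t_0^{p-3}\sum_{i<i'}\ip{g_{ii'},J(s_i,s_{i'})}+\tau_0\,\Psi(s_1/r_*,\dots,s_{p+5}/r_*),\qquad\Lambda s=z/r_*.
\]
On the unit sphere, the maximum of the first term over the direction of $g$ is within $\eta'$ of
\[
|t_0|^{p-3}\,\nm g\,\Big(\sum_{i<i'}\nm{s_i}^2\nm{s_{i'}}^2\Big)^{1/2}.
\]
This function of the block norms attains its maximum $\omega^*$ only when all $\nm{s_i}=r_*$. Choose $\zeta_0\le1/20$ so that, when all $|\nm{s_i}/r_*-1|\le\zeta_0$, normalizing the blocks changes $\Psi$ by at most $0.1\gamma$. By compactness, outside this region the displayed function is at most $\omega^*-c$. Since $\Psi$ has bounded norm, we can choose $\tau_0$ so small that, with $\eta'=0.1\tau_0\gamma$, we have $Q'\le\omega^*$ outside the region. Now \eqref{eq:psi} gives, on the unit sphere,
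\[
\max Q'\ge\omega^*+\tau_0(\Psi^*-0.2\gamma),\qquad Q'(s)\le\omega^*+\tau_0(\Psi^*-0.7\gamma)\quad\text{if }\dist(\Lambda s,\cC_m)>1/10.
\]
Dividing $Q'$ by $\omega^*+\tau_0(\Psi^*-0.5\gamma)$ gives the form $Q$.
\end{proof}

\subsection{From a form to a saddle point}

\begin{lem}\label{lem:saddle}
There are a variable $w$ with $O(\ell)$ coordinates that contains $s$ as a block, a diagonal matrix $E$ with entries in $\{1,2\}$, and a polynomial $F(w)$ of degree at most $p$ that depends affinely on $Q$. The polynomial has no constant or linear term, and its homogeneous parts have norm $O(1+\nm Q)$. Whenever (i)--(iii) hold, the following are true for a constant $c_1\in(0,1)$.
\begin{enumerate}
\item[(a)] Some feasible $h$ with $\nm h\le1$ has $F(h)+(1+c_1)\nm h^{p+1}\le-c_1$.
\item[(b)] Every feasible $w\ne0$ satisfies either
\begin{equation}\label{eq:euler}
\big\langle\nabla\big(F+\nm\cdot^{p+1}\big)(w),Ew\big\rangle\ge c_1\nm w^{p+1},
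\end{equation}
or both $\nm s\ge c_1\nm w$ and $\dist(\Lambda s/\nm s,\cC_m)\le1/10$.
\end{enumerate}
\end{lem}
\begin{proof}
For even $p$, take $w=s$, $E=I$ and $F(s)=\nm s^p-Q(s)$. A small multiple of the vector in (ii) gives (a). The left side of \eqref{eq:euler} equals $pF(s)+(p+1)\nm s^{p+1}$. So \eqref{eq:euler} holds unless $F(s)<0$, in which case (iii) applies.

For odd $p$, take $w=(u,\sigma)$ with $\sigma=(s_0,s)$ and $u=(u_0,u_1)$. Here $s_0,u_0$ are scalars and $u_1$ has the length of $s$. The vector $b(\sigma)=(s_0^2-\nm s^2,\,2s_0s)$ has norm $\nm\sigma^2$. Let $\gamma_1=\max_{0\le r\le1}r(1-r^2)^{p/2}$, let $\tau_1$ be a small constant, and put
\[
F(w)=\frac{\nm\sigma^{p-3}\big(\nm u^2-2\ip{u,b(\sigma)}\big)-\frac{2\tau_1}p\ip{u_1,\nabla Q(s)}}{1+4\tau_1\gamma_1}.
\]
Then $F(r^2u,r\sigma)=r^{p+1}F(u,\sigma)$. For unit $\sigma$, the identity $\ip{s,\nabla Q(s)}=pQ(s)$ gives
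\begin{equation}\label{eq:odd}
\min_uF(u,\sigma)=-\frac{1+4\tau_1s_0Q(s)+O(\tau_1^2)}{1+4\tau_1\gamma_1}.
\end{equation}
By (ii), this is at most $-1-c$ for some $\sigma$, and the minimizing $u$ is bounded. The step $h=(r^2u,r\sigma)$ with a small constant $r$ gives (a).

Let $Ew=(2u,\sigma)$. By the scaling identity, the left side of \eqref{eq:euler} is at least $(p+1)(F(w)+\nm w^{p+1})$. If \eqref{eq:euler} fails, then $F(w)<-(1-c_1)\nm w^{p+1}$. Since $F\ge-C\nm\sigma^{p+1}$, this implies $\nm\sigma\ge c\nm w$. For small $\tau_1$ and then small $c_1$, it also implies $s_0Q(s)\ge(1-c_0)\gamma_1\nm\sigma^{p+1}$ by \eqref{eq:odd}. Hence $\nm s\ge c\nm\sigma$. As $|s_0|\nm s^p\le\gamma_1\nm\sigma^{p+1}$, we also get $|Q(s/\nm s)|\ge1-c_0$. Now apply (iii) to $\pm s/\nm s$ and use the symmetry of $\cC_m$.
\end{proof}

\subsection{Chaining the saddle points}

Take $S\le\ell$ independent instances from $P_1$, with labels $m_1,\dots,m_S$ and polynomials $F^1,\dots,F^S$. Let $\Theta$ be the vector of all inputs. Call $\Theta$ \emph{regular} if every instance satisfies (i)--(iii) and has $\alpha^t_m=\alpha'^t_m=1$ only for $m=m_t$. This fails with probability at most $S(e^{-c\ell}+\ell^{-2})=o(1)$.

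\begin{prop}\label{prop:chain}
There are constants $\rho_0,\delta_0>0$ and a function $f_\Theta$ of $O(\ell+S\log\ell)$ variables, affine in $\Theta$ and with $\nabla f_\Theta(0)=0$, such that the following hold for regular $\Theta$.
\begin{enumerate}
\item[(a)] $f_\Theta(0)-\inf f_\Theta\le CS$, and $\nabla^pf_\Theta$ is $\rho_0$-Lipschitz. The derivatives of orders $2,\dots,p+1$ are bounded by $C$, and this remains true if either or both parties' inputs are replaced by zero.
\item[(b)] Define $\Omega_x$ with $\rho=\rho_0$. A fixed decoding rule recovers $m_1,\dots,m_S$ from every $x\in\cX$ at which $\Omega_x\ge-\delta_0$ on all admissible steps.
\end{enumerate}
\end{prop}
\begin{proof}
The variables are a workspace $w$, shared by all stages, together with a switch $\theta_t\in\R$ and a register $y_t\in\R^{O(\log M)}$ for each stage. We choose the constants $R,r_0,\tau,W,\tau',\delta_0$ in this order. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$, with $|\chi'|\le2$. Derivatives of order $p+1$ are taken away from $w=0$.

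\textbf{Step 1: The workspace.} Let $\Phi_1$ be a radial function whose profile is smooth, equals $r^{p+1}$ on $[0,1]$, has slope at least one on $[1,\infty)$, and is affine on $[2,\infty)$. Its derivative of order $p+1$ has norm at most $(p+1)!$ in the unit ball and at most $C\nm w^{-p}$ outside. For $R\ge6$ and a large constant integer $I$, put
\[
\Phi(w)=\frac1I\sum_{i=1}^I(2^iR)^{p+1}\Phi_1\Big(\frac w{2^iR}\Big),\qquad\tilde F^t(w)=\chi(\nm w/R)F^t(w).
\]
Then $\Phi(w)=\nm w^{p+1}$ for $\nm w\le2R$, the derivatives of $\Phi$ are bounded, and $\nm{\nabla^{p+1}\Phi}\le(p+1)!+C/I$. Since $F^t$ has degree at most $p$, we have $\nm{\nabla^{p+1}\tilde F^t}\le C/R$, and $\nm{\nabla\tilde F^t(w)}\le C\nm w^{p-1}$ for $\nm w\ge1$. For large $I$ and $R$, therefore,
\begin{equation}\label{eq:far}
\sup\nm{\nabla^{p+1}\Phi}+\sup\nm{\nabla^{p+1}\tilde F^t}\le\Big(1+\frac{c_1}2\Big)(p+1)!,\qquad\ip{\nabla(\Phi+\tilde F^t)(w),Ew}\ge\nm w\ \text{ if }\nm w\ge R.
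\end{equation}
The Taylor polynomial of degree $p$ of $\Phi+\tilde F^t$ at the origin is $F^t$. Let $\rho_0=(1+c_1)(p+1)!$. By Lemma \ref{lem:saddle}(a) and continuity, there is a constant $r_0\in(0,1)$ such that at every feasible $w$ with $\nm w\le r_0$, the model of $\Phi+\tilde F^t$ is at most $-3c_1/4$ at some admissible step.

\textbf{Step 2: The registers.} Choose unit vectors $o_1,\dots,o_M\in\R^{O(\log M)}$ at pairwise distances at least one. Define
\begin{align*}
H(w)&=\Big(1-\chi\Big(\frac{2\nm s}{c_1r_0}\Big)\Big)\sum_m\sum_{v\in\cC_m}\chi\Big(10\Big\|\frac{\Lambda s}{\nm s}-v\Big\|\Big)\,o_m,\\
b_t(y)&=\sum_m(\alpha^t_m+\alpha'^t_m)\,\chi(10\nm{y-o_m}).
\end{align*}
In each sum the supports are disjoint. So $\nm H\le1$ and $0\le b_t\le2$, and both have derivatives of each fixed order bounded by a constant. The map $H$ is public. By regularity, $b_t(y)=2$ if $\nm{y-o_{m_t}}\le1/10$, while $b_t(y)>1$ implies $\nm{y-o_{m_t}}\le1/5$.

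\textbf{Step 3: The switches.} Let $g$ be a smooth $\pi$-periodic function with $g(\theta)=0$ when $\sin^2\theta\le1/3$, and $g(\theta)=\pi/2$ when $\sin^2\theta\ge2/3$. Put
\[
\lambda_t(\theta)=\cos^2g(\theta_t)\prod_{i<t}\sin^2g(\theta_i).
\]
These weights are nonnegative and sum to at most one. Along any unit direction and for each $j\le p+1$, their $j$-th derivatives satisfy $\sum_t|\lambda_t^{(j)}|\le C$. Indeed, for complex $\zeta_1,\dots,\zeta_S$,
\[
\sum_t|\cos\zeta_t|^2\prod_{i<t}|\sin\zeta_i|^2\le\prod_t\cosh(2\operatorname{Im}\zeta_t)\le e^{2\nm{\operatorname{Im}\zeta}^2}.
\]
By Cauchy's estimate and polarization, the map $\zeta\mapsto(\cos^2\zeta_t\prod_{i<t}\sin^2\zeta_i)_t$ has derivatives bounded independently of $S$ at real points, from the Euclidean norm to the $1$-norm. Applying $g$ coordinatewise has bounded derivatives in the Euclidean norm, so the chain rule gives the claim.

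Also define
\[
\Upsilon(\theta,b)=\big(\tfrac32-b\big)\sin^2\theta+\tfrac14\sin^2\theta\cos^2\theta.
\]
With $u=\frac74-b-\frac12\sin^2\theta$, we have $\partial_\theta\Upsilon=u\sin2\theta$ and $\partial_\theta^2\Upsilon=2u\cos2\theta-\frac12\sin^22\theta$. So the conditions $\partial_\theta\Upsilon=0$ and $\partial_\theta^2\Upsilon\ge0$ imply
\begin{equation}\label{eq:switch}
\sin^2\theta=0\text{ and }b\le7/4,\qquad\text{or}\qquad\sin^2\theta=1\text{ and }b\ge5/4.
\end{equation}
By periodicity and compactness, approximate solutions with $b\in[0,2]$ approach the set \eqref{eq:switch} as the error tends to zero.

\textbf{Step 4: The objective.} Put
\begin{align*}
\mathsf f(w,\theta,y)={}&\Phi(w)+\sum_t\lambda_t(\theta)\Big[\tilde F^t(w)-\tau\chi(\nm{y_t}/R)\ip{y_t,H(w)}\Big]\\
&+\sum_t\Big[\frac\tau2\nm{y_t}^2+W\,\Upsilon(\theta_t,b_t(y_t))\Big],
\end{align*}
and let $f_\Theta(w,x^+,x^-)$ be its value at $(\theta,y)=\tau'(x^+-x^-)$. With this substitution, every direction in $(\theta,y)$ is feasible even on the orthant. The function is affine in $\Theta$, its gradient vanishes at the origin, and its gap is at most $CS$.

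In the first sum, each bracket is bounded together with its derivatives, so Step 3 and the product rule bound the derivatives of the sum. The second sum is separable over stages, so its derivatives of order at least two are bounded by those of one term. Along a unit direction, the part of $\nabla^{p+1}f_\Theta$ involving only $w$ is at most $(1+c_1/2)(p+1)!+C\tau$ by \eqref{eq:far}. The rest is at most $C\tau'$. This proves (a) for small $\tau$ and $\tau'$.

\textbf{Step 5: Decoding.} Consider a point as in (b). Short steps in $(\theta,y)$ and short steps along $-Ew$ are admissible. Since the derivatives of order at least two are bounded, they give
\begin{equation}\label{eq:kkt}
\nm{\nabla_{(\theta,y)}\mathsf f}\le\xi,\qquad\partial^2_{\theta_t}\mathsf f\ge-\xi\ \text{ for all }t,\qquad\ip{\nabla_w\mathsf f,Ew}\le\xi\max\{1,\nm w\},
\end{equation}
where $\xi\to0$ as $\delta_0\to0$, uniformly in $\ell$ and $S$.

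The first two $\theta_t$-derivatives of the first sum are bounded independently of $W$. For large $W$, \eqref{eq:switch} and \eqref{eq:kkt} therefore show that each stage is either \emph{off}, with $\sin^2\theta_t\le0.1$ and $b_t(y_t)<2$, or \emph{on}, with $\sin^2\theta_t\ge0.9$ and $b_t(y_t)>1$. In particular, all weights $\lambda_t$ are locally constant. Applying \eqref{eq:switch} and \eqref{eq:kkt} once more, an off stage has $\sin^2\theta_t\le\xi'$, where $\xi'\to0$ as $\delta_0\to0$.

Suppose that some stage is off, and let $t$ be the first. Then $\lambda_t=1$ and the other weights vanish. As a function of $w$, the objective is $\Phi+\tilde F^t$ plus a term whose derivatives are $O(\tau)$. If $\nm w\le r_0$, Step 1 gives an admissible step with model value at most $-c_1/2$, which is impossible. If $\nm w\ge R$, or if $r_0\le\nm w\le R$ and \eqref{eq:euler} holds, then
\[
\ip{\nabla_w\mathsf f,Ew}\ge(c_1r_0^{p+1}-C\tau)\max\{1,\nm w\}.
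\]
This contradicts \eqref{eq:kkt}. So $\nm w\ge r_0$ and the second alternative of Lemma \ref{lem:saddle}(b) holds, which gives $H(w)=o_{m_t}$. It follows that
\[
\nabla_{y_t}\mathsf f=\tau\Big(y_t-\nabla_{y_t}\big[\chi(\nm{y_t}/R)\ip{y_t,o_{m_t}}\big]\Big)-W\sin^2\theta_t\,\nabla b_t(y_t).
\]
The vector in large parentheses has norm at most $(\xi+CW\xi')/\tau$, which is below $1/10$ for small $\delta_0$. The gradient inside it has norm at most $5$. Hence $\nm{y_t}<6\le R$, and the vector equals $y_t-o_{m_t}$. But then $b_t(y_t)=2$, although stage $t$ is off.

Thus every stage is on, and $o_{m_t}$ is the point of $\{o_m\}$ nearest to $y_t$.
\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\ell=\lfloor cd\rfloor$ and $S=\lfloor c'T\rfloor$, with constants so small that $S\le\ell$ and $f_\Theta$ has at most $d$ variables. Pad with unused coordinates. Both $S$ and $\ell$ are large when $\epsilon$ is small. Rescale to
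\[
\hat f_\Theta(x)=\frac\delta{\delta_0}f_\Theta(x/r),\qquad r^{p+1}=\frac{\delta\rho_0}{\delta_0\rho}.
\]
For regular $\Theta$, the $p$-th derivative of $\hat f_\Theta$ is $\rho$-Lipschitz, and its gap is at most $\Delta$ if $c'$ is small. For $2\le j\le p$, its $j$-th derivative is $O(\rho r^{p+1-j})$. When $\epsilon$ is small, this is below $L$ and $r\le1$. The model \eqref{eq:model} scales in the same way as the function. By Proposition \ref{prop:chain}(b), every $\epsilon$-optimal $p$-th order stationary point of $\hat f_\Theta$ reveals all the labels.

Write $\hat f_\Theta=\hat f_0+\mathcal L(\Theta)$ with $\mathcal L$ linear. Write $\Theta=\Theta_A+\Theta_B$, where the two vectors are supported on Alice's and Bob's inputs. Let the given protocol have cost $K$. We stop it after $K$ bits on inputs outside the assumptions.

\textbf{Part (a).} Split the clients into groups of sizes $n_A=\lceil n/2\rceil$ and $n_B=\lfloor n/2\rfloor$. Give them the functions $\hat f_0+\frac n{n_A}\mathcal L(\Theta_A)$ and $\hat f_0+\frac n{n_B}\mathcal L(\Theta_B)$, respectively. Their average is $\hat f_\Theta$. By Proposition \ref{prop:chain}(a), Assumption \ref{ass:local} holds with $G=L$ for small $\epsilon$. Alice and Bob simulate the protocol by exchanging the uploaded bits, and both simulate the server. They recover all labels with probability at least $2/3-o(1)$. Proposition \ref{prop:sum} gives $K=\Omega(S\ell^p)=\Omega(d^pT)$.

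\textbf{Part (b).} Using public coins, draw two distinct clients $i_A,i_B$ uniformly. Also draw independent standard Gaussian vectors $Z_1,\dots,Z_n$ of the length of $\Theta$, with average $\bar Z$. Give client $i$ the function $\hat f_0+n\mathcal L(\Theta_i)$, where
\[
\Theta_i=\sigma(Z_i-\bar Z)+\mathbf 1_{i=i_A}\Theta_A+\mathbf 1_{i=i_B}\Theta_B .
\]
The average is again $\hat f_\Theta$. The length of $\Theta$, and its norm when it is regular, are polynomial in $\ell$. So we may take $\sigma$ polynomial in $\ell$ with $\sigma\ge100\nm\Theta$ for all regular $\Theta$. Each coordinate of $\Theta$ multiplies a function with bounded derivatives and zero gradient at the origin. Hence Assumption \ref{ass:local} holds with $G=(nd)^CL$ with probability $1-o(1)$.

Compare $(\Theta_i)_i$ with the symmetric shares $(\sigma(Z_i-\bar Z)+\Theta/n)_i$. Given $\Theta,i_A,i_B$, both are isotropic Gaussians on the affine space $\{\sum_i\Theta_i=\Theta\}$, and their means differ by at most $\nm\Theta$. So for regular $\Theta$ their total variation distance is at most $0.01$. With the symmetric shares, the execution is independent of $(i_A,i_B)$, and these two clients upload at most $2K/n$ bits in expectation. With the actual shares, they therefore upload more than $200K/n$ bits with probability at most $0.02+o(1)$.

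Alice plays client $i_A$ and Bob plays client $i_B$. The other clients' functions are public, so both parties simulate them and the server at no cost. They stop once they have exchanged $200K/n$ bits. They recover all labels with probability at least $2/3-0.02-o(1)\ge0.6$. Proposition \ref{prop:sum} gives $K/n=\Omega(d^pT)$.
\end{proof}

\end{document}
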